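# Perceptual Filters at a Bounded Price: Online Estimation and the Angle between Past and Future

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a whole signal is restored at once, perfect perceptual quality costs at most a factor of two in MSE, whatever the degradation. An online filter must continue its own earlier outputs in a natural way, and this guarantee fails. We determine when some constant factor survives. Consider a scalar time-invariant linear source, started at rest and driven by log-concave noise of finite Fisher information, such as Gaussian noise. A constant valid for all horizons and all causal degradations exists if and only if the source is minimum-phase and the maximal linear correlation $\rho$ between its past and future is less than one. This is the Helson–Szegő condition, or equivalently Muckenhoupt's $A_2$ condition on the spectrum. The constant is then at most $(2+\rho^2)/(1-\rho^2)$, which recovers the factor two at $\rho=0$. The upper bound comes from an explicit filter, and has a dimension-free version for all nondegenerate Gaussian sources under arbitrary nonlinear observations. The converse holds against every causal filter.

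## 1 Introduction

A receiver that restores live audio or video has to release each sample before the next measurement arrives. Its output should be close to the original signal, and should also look like a genuine signal. The strongest form of the second demand is *perfect perceptual quality*: the output and the source have the same distribution.

In static restoration this demand is always affordable. Blau and Michaeli [3] showed that sampling from the posterior meets it at twice the minimal MSE. This 3 dB guarantee is useful because it holds for every degradation.

Freirich, Michaeli and Meir [9] introduced the online version of the problem and asked what temporal consistency costs. The difficulty is that a displayed mistake has consequences. If the filter has shown a wrong velocity, its next frames must be a plausible continuation of that velocity, even after the measurements have exposed the error. They constructed perceptual filters for Gauss–Markov sources with linear Gaussian observations, and evaluated the extra distortion in examples. Their work leaves a basic question open:

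> *For which sources is online perfect perceptual quality available at a bounded multiple of the minimal MSE, whatever the degradation?*

We answer this question for scalar time-invariant linear sources with arbitrary memory (Theorem 1). The answer is a classical condition of prediction theory: the past and the future must be at a positive angle. The length of the memory is not the deciding factor. Long-range dependent fractional noise has a bounded price, while a moving average of two noise samples need not. For vector and time-varying Gaussian sources, we bound the price by a sensitivity constant of the dynamics (Theorem 2). The bound is sharp within a factor of three in the worst case over noise covariances, and for the model of [9] we find this worst case exactly (Theorem 3).

**Related work.** The static tradeoff for MSE and Wasserstein perception was characterized in [8]. Apart from [9], the closest work is that of Salehkalaibar et al. [17] on causal video compression. They showed that the factor two holds for framewise realism and can fail for joint realism, and that it holds approximately when the encoder is nearly uninformative. Stavrou and He [18] study sequential compression under a conditional perception criterion.

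Perceptual filtering is also a causal transport problem [2]. Explicit formulas are known for bicausal transport between Gaussian processes [12, 15], and our decomposition of the cost into martingale increments is of the same kind. A perceptual filter is causal in only one direction, however. It may hold information back and use it later (the *unutilized information* of [9]), so bicausal formulas give no lower bound here. We know of no earlier characterization of the sources with a bounded price.

## 2 Preliminaries: The angle between past and future

Integrals over the unit circle $\mathbb T$ use normalized Lebesgue measure $|\cdot|$, and $f(E)=\int_E f$. For an integrable $f$ that is positive almost everywhere, define

$$
\rho(f)=\sup_{p,w}\frac{\left|\int p\,\bar w\,f\right|}{\left(\int|p|^2f\right)^{1/2}\left(\int|w|^2f\right)^{1/2}},
\qquad
[f]_{A_2}=\sup_{\text{arcs }I}\frac1{|I|^2}\int_I f\int_I\frac1f .
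$$

Here $p$ and $w$ are nonzero trigonometric polynomials with frequencies $\le0$ and $\ge1$, respectively. Thus $\rho(f)$ is the largest correlation between linear functionals of the past and of the future of a stationary process with spectral density $f$. The theorems of Helson and Szegő [13] and of Hunt, Muckenhoupt and Wheeden [14] give

$$
\rho(f)<1\iff [f]_{A_2}<\infty. \tag{1}
$$

The Hardy space $H^2$ consists of power series with square-summable coefficients. A function $h\in H^2$ is *outer*, or minimum-phase, if its polynomial multiples are dense in $H^2$. Every nonzero $h\in H^2$ is the product of an outer function and an inner function, that is, a bounded analytic function with boundary modulus one [10].

## 3 Problem formulation

We consider a source $x_k\in\mathbb R^n$ with linear dynamics of arbitrary memory,

$$
x_k=L_kX_0^{k-1}+q_k,\qquad k=0,\dots,T, \tag{2}
$$

where $X_0^k=(x_0,\dots,x_k)$, the maps $L_k$ are linear, and $x_0=q_0$. The $q_k$ are independent and centered. They are either Gaussian with covariances $Q_k\succ0$, or scalar with log-concave densities. Every centered nondegenerate Gaussian process has this form.

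A *causal degradation* is any sequence of measurements $y_k$, with values in standard Borel spaces, such that $q_k$ is independent of $(X_0^{k-1},Y_0^{k-1})$ for every $k$. For instance, $y_k$ may be any function of $X_0^k$ and of noise independent of the source. This includes nonlinear sensors, erasures, delays and causal compression.

A *filter* outputs $\hat x_k$ as a function of $Y_0^k$ and of independent random seeds $U_0^k$. It has *perfect perceptual quality* if $\hat X_0^T$ has the law of $X_0^T$. With $\hat x_k^*=\mathbb E[x_k|Y_0^k]$, we compare

$$
D^*=\sum_{k=0}^T\mathbb E\|x_k-\hat x_k^*\|^2
\qquad\text{and}\qquad
D=\inf\sum_{k=0}^T\mathbb E\|x_k-\hat x_k\|^2,
$$

where the infimum is over filters with perfect perceptual quality. The *price* $\kappa_T$ is the smallest constant such that $D\le\kappa_TD^*$ for every causal degradation. Clearly $\kappa_T\ge1$.

**Sensitivity of the dynamics.** For a prefix $a=(a_0,\dots,a_k)$, let $\Gamma_ka$ be the path up to time $T$ that starts with $a$ and then follows (2) without noise. Using Euclidean norms on prefixes and paths, set

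$$
\Lambda=\max_{0\le k\le T}\|\Gamma_k\|\ge1 .
$$

This number depends on the dynamics but not on the noise. We also define matrices $B_k\succeq I$ by $v^\top B_kv=\|\Gamma_k(0,\dots,0,v)\|^2$.

**Example 1.** Let $x_k=q_k-q_{k-1}$, with $q_{-1}=0$. The prefix $(1,\dots,1)$ of length $T$ forces $q_{T-1}=T$, so its noiseless continuation is $x_T=-T$. Hence $\Lambda^2\ge T+1$, although samples two steps apart are independent.

## 4 Perfect perceptual quality at a bounded price

A scalar time-invariant source started at rest has the form

$$
x_k=\sum_{j=0}^kh_{k-j}q_j,\qquad h(z)=\sum_{j\ge0}h_jz^j,\quad h_0=1, \tag{3}
$$

with real $h_j$ and i.i.d. $q_j$ of unit variance. No summability of $h$ is assumed. The model also describes a stationary signal that was displayed correctly until time $-1$, once the contribution of that known past is subtracted. Our main result is the following (proof in App. C).

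**Theorem 1.** *Let the $q_j$ in (3) have a log-concave density $p$ with finite Fisher information $\mathcal F=\int (p')^2/p$, and put $\kappa=\sup_T\kappa_T$. Then $\kappa<\infty$ if and only if $h$ is an outer function in $H^2$ and $f=|h|^2$ satisfies $\rho(f)<1$. In that case*

$$
\kappa\le\frac{2+\rho(f)^2}{1-\rho(f)^2},
\qquad
[f]_{A_2}\le C\,\kappa^4\log^2(2\kappa), \tag{4}
$$

*where $C$ depends only on $\mathcal F$.*

Gaussian, Laplace and logistic noises all qualify. The proof of necessity uses only additive Gaussian measurement noise. So a source with a bounded price for all Gaussian denoising problems has a bounded price for every causal degradation.

### 4.1 A sample-and-transport filter

Posterior samples drawn separately at each time do not have the right joint law. We therefore use each sample only to choose the next noise input of the output process.

> **Algorithm 1 (sample and transport).** For $k=0,\dots,T$:
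>
> 1. **Predict:** $\hat x^*_{k|k-1}=\mathbb E[x_k|Y_0^{k-1}]$.
> 2. **Compute** the optimal transport map $\mathcal T_k$, for the cost $(v-v')^\top B_k(v-v')$, from the law of $x_k-\hat x^*_{k|k-1}$ given $Y_0^{k-1}$ to the law of $q_k$.
> 3. **Sample** $\tilde x_k$ from the law of $x_k$ given $Y_0^k$.
> 4. **Update:** $J_k=\mathcal T_k(\tilde x_k-\hat x^*_{k|k-1})$ and $\hat x_k=L_k\hat X_0^{k-1}+J_k$.

**Theorem 2.** *For every source (2) and every causal degradation, Algorithm 1 has perfect perceptual quality and total MSE at most*

$$
(3\Lambda^2-1)\,D^* .
$$

The proof is in App. A. The dimension and the horizon enter only through $\Lambda$. For a single sample, or for independent samples, $\Lambda=1$ and we recover the factor two.

### 4.2 An exactly solvable case: Gauss–Markov sources

**Theorem 3.** *Fix the dynamics and the horizon, and let $\bar\kappa_T$ be the supremum of $\kappa_T$ over Gaussian noises with covariances $Q_k\succ0$. Then*

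$$
\Lambda^2\le\bar\kappa_T\le3\Lambda^2-1 .
$$

*For Markov dynamics $x_k=A_kx_{k-1}+q_k$,*

$$
\bar\kappa_T=2\Lambda^2=2\max_k\|B_k\|,
\qquad B_T=I,\quad B_k=I+A_{k+1}^\top B_{k+1}A_{k+1},
$$

*and Algorithm 1 achieves this guarantee.*

The proof is in App. B. These $B_k$ are the weight matrices of [9] for the total cost. With linear Gaussian measurements, our $J_k$ is a linear function of the Kalman update plus independent Gaussian noise. The Perceptual Kalman Filter of [9] is optimal among such filters, so its total MSE is at most $2\max_k\|B_k\|$ times that of the Kalman filter.

### 4.3 Why the spectral condition is necessary

The lower bounds in Theorem 3 are simple because they may choose the future noise to be nearly zero. In Theorem 1 the source is fixed, and a filter can use its future noise inputs to repair earlier mistakes. Two families of degradations limit this repair.

The first hides one growing exponential in the driving noise. It shows that $f$ cannot be much larger on average than its local geometric mean. The second adds noise on an arbitrary set of frequencies. By causality, the filter's error is then described by an analytic function with positive real part, so the error spreads to the surrounding frequencies. Comparing the cost of this spreading at all scales controls $1/f$.

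## 5 Demonstrations

**First-order autoregression.** For $h=1/(1-az)$ with $|a|<1$ and Gaussian noise, $\rho=|a|$ and

$$
\frac1{1-a^2}\le\kappa\le\frac2{1-a^2}.
$$

The upper bound follows from Theorem 3. For the lower bound, erase $x_0$ and observe all later samples, so that $D^*=1$. Then $\hat x_0$ is independent of the source, and $\mathbb E[\hat x_k-x_k|\hat x_0]=a^k\hat x_0$. Hence $D\ge\sum_{k\le T}a^{2k}$. The order $(1-\rho^2)^{-1}$ in (4) therefore cannot be improved.

**ARMA sources.** For rational $h$, the price is bounded exactly when $h$ has no zeros or poles in the closed unit disc. In particular, no filter achieves a bounded price in Example 1.

**Long memory.** For $h=(1-z)^{-d}$, the weight $|1-z|^{-2d}$ is in $A_2$ exactly when $|d|<1/2$. The price is thus bounded throughout the stationary long-memory range $0<d<1/2$. It is also bounded for $-1/2<d<0$, where the spectrum has a zero.

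**Scope.** The converse in Theorem 1 uses the start at rest and time-varying measurement noise. It does not characterize the steady-state price under stationary degradations alone. For vector sources, Theorem 3 shows that bounded $\Lambda$ is necessary and sufficient for a guarantee uniform in the $Q_k$. We do not prove necessity for one fixed noise covariance when $n>1$.

---

# Supplementary Material

App. A analyzes Algorithm 1. App. B proves the worst-case bounds of Theorem 3. App. C proves the spectral characterization.

## A The sample-and-transport filter (proof of Thm. 2)

### A.1 A contraction inequality

The next lemma uses the link between contractive transport maps and the convex order, due to Gozlan and Juillet [11] and exploited in [6].

**Lemma 4.** *Give $\mathbb R^n$ any inner product. Let $q$ be a nondegenerate Gaussian vector or a scalar with a log-concave density. Let $\xi=q+\eta$, where $\eta$ is square-integrable and independent of $q$. Let $\mathcal T$ be the quadratic optimal transport map from the law of $\xi$ to that of $q$. Then every conditional expectation $\bar q$ of $q$ satisfies*

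$$
\mathbb E\langle\xi-\mathcal T\xi,\ \bar q-\mathcal T\xi\rangle\le0 .
$$

*Proof.* We first check that $\mathcal T=\nabla\varphi$ for a convex $\varphi$ with 1-Lipschitz gradient.

In the Gaussian case, pass to orthonormal coordinates. We use the following extension of Caffarelli's theorem [4]: for $\Sigma\succ0$, the Brenier potential from $\mathcal N(0,\Sigma)*\mu$ to $\mathcal N(0,\Sigma)$ satisfies $\nabla^2\varphi\preceq I$. See [19], or [5, Thm. 5 and Lemma 3].

In the scalar case the claim is the dispersive property of log-concave laws [16], which we recall. Let $p$ and $F$ be the density and distribution function of $q$. The function $\iota=p\circ F^{-1}$, set to zero at $0$ and $1$, is concave. The distribution function $G(t)=\mathbb EF(t-\eta)$ of $\xi$ satisfies, almost everywhere,

$$
G'(t)=\mathbb E\,\iota(F(t-\eta))\le\iota(G(t)).
$$

So $\mathcal T=F^{-1}\circ G$ is nondecreasing and 1-Lipschitz on $\{0<G<1\}$, and it extends to $\mathbb R$ with both properties.

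In either case the conjugate $\varphi^*$ is 1-strongly convex. Thus $\chi=\varphi^*-\frac12\|\cdot\|^2$ is convex, and $\xi-\mathcal T\xi$ is a subgradient of $\chi$ at $\mathcal T\xi$:

$$
\chi(\bar q)\ge\chi(\mathcal T\xi)+\langle\xi-\mathcal T\xi,\ \bar q-\mathcal T\xi\rangle .
$$

The variable $\chi(\mathcal T\xi)$ is integrable, because $\varphi^*(\mathcal T\xi)=\langle\xi,\mathcal T\xi\rangle-\varphi(\xi)$ and $\varphi$ grows at most quadratically. By Jensen's inequality, $\mathbb E\chi(\bar q)\le\mathbb E\chi(q)=\mathbb E\chi(\mathcal T\xi)$. Taking expectations proves the lemma. ∎

### A.2 Analysis of the filter

**Perceptual quality.** The maps $\mathcal T_k$ can be chosen jointly measurable in $Y_0^{k-1}$ and their argument [7]. Let $\mathcal G_k=\sigma(Y_0^k,U_0^k)$. Given $\mathcal G_{k-1}$, the sample $\tilde x_k$ has the law of $x_k$ given $Y_0^{k-1}$. Hence $J_k$ has the law of $q_k$ and is independent of $\mathcal G_{k-1}$. It follows that $\hat X=\hat X_0^T$ has the law of $X=X_0^T$.

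**Decomposition of the cost.** Write $\Delta_k=\mathbb E[\,\cdot\,|Y_0^k]-\mathbb E[\,\cdot\,|Y_0^{k-1}]$, and set

$$
a_k=\Delta_kX_0^{k-1},\qquad b_k=\Delta_kx_k,\qquad e_k=x_k-\hat x_k^*,\qquad S=\mathbb E\|X-\mathbb E[X|Y_0^T]\|^2 .
$$

Thus $a_k$ is the revision of the past caused by $y_k$, and $a_0$ is empty. The decomposition $e_t=(x_t-\mathbb E[x_t|Y_0^T])+\sum_{k>t}\Delta_kx_t$ is orthogonal, so

$$
D^*=\sum_k\mathbb E\|e_k\|^2=S+\sum_k\mathbb E\|a_k\|^2. \tag{5}
$$

The noises after time $k$ are independent of $Y_0^k$, which gives $\Delta_kX=\Gamma_k(a_k,b_k)$. Also $\hat X=\sum_k\Gamma_k(0,J_k)$. The vectors $\Gamma_k(a_k,b_k-J_k)$ are $\mathcal G_k$-martingale differences, and they are orthogonal to $X-\mathbb E[X|Y_0^T]$. Therefore

$$
\mathbb E\|X-\hat X\|^2=S+\sum_k\mathbb E\|\Gamma_k(a_k,b_k-J_k)\|^2. \tag{6}
$$

**One step.** Fix $k$, and put $\xi=x_k-\hat x^*_{k|k-1}=b_k+e_k$. Given $Y_0^{k-1}$, this is $q_k$ plus an independent vector. Applying $\Delta_k$ to (2) gives

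$$
\bar q:=\mathbb E[q_k|Y_0^k]=b_k-L_ka_k .
$$

With the convention $\Gamma_{-1}=0$, consider the three paths

$$
\begin{aligned}
p&=\Gamma_k(a_k,b_k-\mathcal T_k\xi),\\
p_1&=\Gamma_k(a_k,b_k-\xi)=\Gamma_k(a_k,-e_k),\\
p_2&=\Gamma_k(a_k,b_k-\bar q)=\Gamma_{k-1}a_k .
\end{aligned}
$$

The pairs $(Y_0^k,\tilde x_k)$ and $(Y_0^k,x_k)$ have the same law, so the $k$th summand of (6) equals $\mathbb E\|p\|^2$. Lemma 4, applied conditionally on $Y_0^{k-1}$ with the inner product defined by $B_k$, gives

$$
\mathbb E\langle p-p_1,p-p_2\rangle=\mathbb E\left[(\xi-\mathcal T_k\xi)^\top B_k(\bar q-\mathcal T_k\xi)\right]\le0 .
$$

Now use the identity

$$
\|p\|^2=\|p_1\|^2+\|p_2\|^2-\|p_1+p_2-p\|^2+2\langle p-p_1,p-p_2\rangle .
$$

The path $p_1+p_2-p$ begins with $a_k$, so

$$
\mathbb E\|p\|^2\le\mathbb E\|\Gamma_k(a_k,-e_k)\|^2+\mathbb E\|\Gamma_{k-1}a_k\|^2-\mathbb E\|a_k\|^2. \tag{7}
$$

The right side is at most $\Lambda^2\mathbb E\|e_k\|^2+(2\Lambda^2-1)\mathbb E\|a_k\|^2$. Summing over $k$ and using (5) and (6),

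$$
\mathbb E\|X-\hat X\|^2\le S+\Lambda^2D^*+(2\Lambda^2-1)(D^*-S)\le(3\Lambda^2-1)D^*. \qquad\blacksquare
$$

## B The worst-case price (proof of Thm. 3)

**General dynamics.** The upper bound is Theorem 2. For the lower bound, choose $r$ and a unit prefix $v$ with $\|\Gamma_rv\|=\Lambda$. Take $Q_k=\varepsilon^{-1}I$ for $k\le r$ and $Q_k=\varepsilon I$ for $k>r$. With an independent $g\sim\mathcal N(0,1)$, observe $y_k=x_k+gv_k$ for $k\le r$ and $y_k=x_k$ afterwards. Then $D^*\le1$.

For every filter with perfect perceptual quality,

$$
X-\hat X=\Gamma_r(X_0^r-\hat X_0^r)+O(\sqrt\varepsilon)\quad\text{in }L^2,
$$

uniformly over filters. Since $X_0^r=Y_0^r-gv$ and $\hat X_0^r$ depends only on $(Y_0^r,U_0^r)$, the first term has mean square at least $\Lambda^2\operatorname{Var}(g|Y_0^r)$. This tends to $\Lambda^2$ as $\varepsilon\to0$.

**Markov dynamics, upper bound.** Here $\|\Gamma_k(a,v)\|^2=\|a\|^2+v^\top B_kv$, so $\Lambda^2=\max_k\|B_k\|$. The last block of $a_k$ is $\Delta_kx_{k-1}$, whose mean square is at most $\mathbb E\|e_{k-1}\|^2$. With $e_{-1}=0$, the right side of (7) is therefore at most

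$$
\mathbb E\|a_k\|^2+\Lambda^2\mathbb E\|e_k\|^2+(\Lambda^2-1)\mathbb E\|e_{k-1}\|^2 .
$$

By (5) and (6), the total cost is at most $2\Lambda^2D^*$.

**Markov dynamics, lower bound.** Choose $r$ and a unit vector $v$ with $v^\top B_rv=\Lambda^2$. Take $Q_r=vv^\top+\varepsilon I$ and $Q_k=\varepsilon I$ otherwise. Observe nothing up to time $r$, and observe $x_k$ afterwards. Then $D^*\to1$ as $\varepsilon\to0$.

Up to $O(\sqrt\varepsilon)$ in $L^2$, we have $X=g\,\Gamma_r(0,v)$ and $\hat X=\hat g\,\Gamma_r(0,v)$, where $g=v^\top x_r$ and $\hat g=v^\top\hat x_r$. These two variables are independent and centered, and their variances tend to one. Hence $D\to2\Lambda^2$. ∎

## C The spectral characterization (proof of Thm. 1)

### C.1 Sufficiency

Let $h\in H^2$ be outer, with $\rho=\rho(f)<1$. Identify sequences with power series. A prefix $a$ of length $k+1$ is generated by a unique input polynomial $u$ of degree at most $k$. Then $\|\Gamma_ka\|\le\|hu\|_2$ and $hu-a\in z^{k+1}H^2$. Since $h$ is outer,

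$$
\|a\|=\inf_{w\in z^{k+1}\mathbb C[z]}\|h(u+w)\|_2\ \ge\ \sqrt{1-\rho^2}\,\|hu\|_2,
$$

where the inequality follows from the definition of $\rho$. So $\Lambda^2\le1/(1-\rho^2)$ at every horizon, and Theorem 2 gives the first bound in (4).

### C.2 What a bounded price implies

From now on assume $\kappa<\infty$. The constants $c,C>0$ depend only on $\mathcal F$. Unit variance implies $\mathcal F\ge1$, and we set $\beta=1/(4\mathcal F)$.

Let $H_m=(h_{t-s})_{0\le t,s\le m}$, with $h_j=0$ for $j<0$. Let $H_{\infty,m}$ be the matrix with the same columns extended to all rows $t\ge0$. The first matrix records the response to an input up to time $m$. The second also records its future consequences.

**Lemma 5.** *For every complex Hermitian matrix $N$ of size $m+1$ with $0\preceq N\preceq I$, there is a real lower-triangular $K$ with $\|K\|\le2$ such that*

$$
K+K^\top\succeq\beta N,\qquad
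\max\left\{\|H_{\infty,m}K^\top\|_F^2,\ \|H_mK\|_F^2\right\}\le2\kappa\operatorname{tr}(H_mNH_m^\top).
$$

*Proof.* Fix $T\ge m$ and $0<\varepsilon\le1$. The matrix $Z=N+\bar N+\varepsilon I$ is real and positive definite. Let $\zeta\sim\mathcal N(0,Z)$ be independent of the source, and observe

$$
Y_0^m=X_0^m+H_m\zeta=H_m(q_0^m+\zeta),\qquad y_k=x_k\quad(k>m).
$$

Estimating $x_k$ by $y_k$ shows that $D^*\le\operatorname{tr}(H_mZH_m^\top)$. Choose a filter with perfect perceptual quality and cost at most

$$
\delta_\varepsilon=\kappa\operatorname{tr}(H_mZH_m^\top)+\varepsilon .
$$

Its noise sequence $\hat q=H_T^{-1}\hat X$ has identity covariance. The matrix $\Psi_T=\mathbb E[\hat qq^\top]$ is therefore a contraction, and it is lower triangular by causality. With $K_T=I-\Psi_T$, the cost equals $\operatorname{tr}\big(H_T(K_T+K_T^\top)H_T^\top\big)$. Moreover,

$$
K_T+K_T^\top=K_T^\top K_T+(I-\Psi_T^\top\Psi_T)=K_TK_T^\top+(I-\Psi_T\Psi_T^\top).
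$$

Hence

$$
\|H_TK_T^\top\|_F^2\le\delta_\varepsilon,\qquad\|H_TK_T\|_F^2\le\delta_\varepsilon. \tag{8}
$$

Let $\Psi$ and $K$ be the upper-left blocks of size $m+1$, and put $\bar q=\mathbb E[q_0^m|Y_0^m]$. The Bayesian Cramér–Rao inequality [20] bounds the error covariance below by the inverse of the sum of the prior and measurement Fisher informations:

$$
I-\operatorname{Cov}(\bar q)\succeq(\mathcal FI+Z^{-1})^{-1}\succeq\frac{Z}{1+3\mathcal F}\succeq\beta N .
$$

By causality, $\Psi=\mathbb E[\hat q_0^m\bar q^\top]$, and Bessel's inequality gives $\Psi^\top\Psi\preceq\operatorname{Cov}(\bar q)$. Thus $K+K^\top\succeq I-\Psi^\top\Psi\succeq\beta N$.

The first $m+1$ columns of $K_T^\top$ are those of $K^\top$, padded with zeros. So (8) bounds the first $T+1$ rows of $H_{\infty,m}K^\top$. It also bounds $H_mK$, which is the upper-left block of $H_TK_T$. Let $T\to\infty$ and $\varepsilon\to0$ along a sequence on which $K$ converges. Since $\delta_\varepsilon\to2\kappa\operatorname{tr}(H_mNH_m^\top)$, the limit has the required properties. ∎

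For $m=0$ and $N=1$, the lemma gives a scalar $K\ge\beta/2$ with $K^2\sum_jh_j^2\le2\kappa$. Thus $h\in H^2$, and $f=|h|^2$ is integrable and positive almost everywhere.

For $z\in\mathbb T$ put $v_z=(1,z^{-1},\dots,z^{-m})^\top$. By Parseval's identity,

$$
\int v_zv_z^*=I,\qquad H_{\infty,m}^\top H_{\infty,m}=\int f(z)\,v_zv_z^*. \tag{9}
$$

Let $P_\lambda(z)=(1-|\lambda|^2)/|1-\bar\lambda z|^2$ be the Poisson kernel. For an arc $I$ with center $e^{i\theta}$, put $z_I=(1-|I|)e^{i\theta}$. For $z\in I$,

$$
|z-z_I|\le(1+\pi)|I|,\qquad P_{z_I}(z)\ge c/|I|. \tag{10}
$$

### C.3 Hiding a growing exponential

**Lemma 6.** *The function $h$ is outer, and every arc $I$ satisfies*

$$
f(I)\le C\kappa\log(2\kappa)\,|I|\,|h(z_I)|^2. \tag{11}
$$

*Proof.* Fix $\lambda$ with $r=|\lambda|<1$, and set

$$
\Phi=(1-r^2)\int fP_\lambda^2<\infty,\qquad A=256\kappa/\beta^2 .
$$

Choose $m$ so that $\ell=(m+1)(1-r^2)$ lies in $[2\log A,\,2\log A+1]$. Then $r^{2m+2}\le e^{-\ell}\le A^{-2}$. Define

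$$
u_s=\sqrt{1-r^2}\,\left(\lambda^{m-s}-\lambda^{m+1}\bar\lambda^{s+1}\right),\qquad0\le s\le m .
$$

Since $|u_s|=\sqrt{1-r^2}\,r^{m-s}(1-r^{2s+2})$, we have $\|u\|\le1$. Summing the two geometric series gives

$$
|v_z^*u|\ge\frac{\sqrt{1-r^2}\,(1-3r^{m+1})}{|1-\bar\lambda z|}\ge\tfrac12P_\lambda(z)^{1/2}. \tag{12}
$$

We next bound the response to $u$ up to time $m$. Define a two-sided sequence by $d_s=\lambda^{m-s}$ for $s<0$ and $d_s=\lambda^{m+1}\bar\lambda^{s+1}$ for $s\ge0$. Its Fourier series is $\lambda^{m+1}z^{-1}P_\lambda(z)$. The difference $\lambda^{m-s}-d_s$ vanishes for $s<0$. So for $0\le t\le m$,

$$
(H_mu)_t=\sqrt{1-r^2}\,\left(\lambda^{m-t}h(\lambda)-(h*d)_t\right).
$$

By Parseval's identity,

$$
\|H_mu\|^2\le2|h(\lambda)|^2+2e^{-\ell}\Phi. \tag{13}
$$

Apply Lemma 5 with $N=uu^*$. By (12),

$$
2\sqrt{m+1}\,\|Kv_z\|\ge2\operatorname{Re}v_z^*Kv_z\ge\tfrac\beta4P_\lambda(z).
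$$

Together with (9), this yields

$$
\frac{\beta^2\Phi}{64\,\ell}\le\int f\,\|Kv_z\|^2=\|H_{\infty,m}K^\top\|_F^2\le2\kappa\|H_mu\|^2 .
$$

By (13), $\Phi\le A\ell\,\big(|h(\lambda)|^2+e^{-\ell}\Phi\big)$. Our choice of $\ell$ gives $A\ell e^{-\ell}\le3(\log A)/A\le1/2$. Hence

$$
(1-|\lambda|^2)\int fP_\lambda^2\le C\kappa\log(2\kappa)\,|h(\lambda)|^2. \tag{14}
$$

Taking $\lambda=z_I$ and using (10) proves (11).

Finally, write $h=\Theta h_o$ with $\Theta$ inner and $h_o$ outer. The sub-mean inequality for $h_o(z)/(1-\bar\lambda z)\in H^2$ gives

$$
\Phi=(1-r^2)^2\int\left|\frac{h_o}{1-\bar\lambda z}\right|^2P_\lambda\ \ge\ |h_o(\lambda)|^2 .
$$

By (14), $|\Theta|$ is bounded below in the disc. Then $\Theta$ and $1/\Theta$ are both inner, so $\Theta$ is constant. ∎

### C.4 Corrupting a set of frequencies

**Lemma 7.** *For every measurable $E\subset\mathbb T$ there is an analytic function $g$ in the disc with*

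$$
\operatorname{Re}g(\lambda)\ge\frac\beta2\int_EP_\lambda\quad(|\lambda|<1),\qquad\|hg\|_{H^2}^2\le2\kappa f(E).
$$

*Proof.* Apply Lemma 5 to $N=\int_Ev_zv_z^*$, which satisfies $0\preceq N\preceq I$ by (9). Let $F_m$ be the Fejér kernel. Since $H_m^\top H_m\preceq H_{\infty,m}^\top H_{\infty,m}$, equation (9) gives

$$
\frac{\operatorname{tr}(H_mNH_m^\top)}{m+1}\le\int_EF_m*f\ \longrightarrow\ f(E)\qquad(m\to\infty).
$$

For a lower-triangular matrix $M$ of size $m+1$, define the polynomial

$$
\sigma[M](z)=\frac1{m+1}\sum_{t\ge s}M_{ts}z^{t-s}.
$$

On $\mathbb T$ it equals $v_z^*Mv_z/(m+1)$, so $\|\sigma[M]\|_2^2\le\|M\|_F^2/(m+1)$. In particular,

$$
\limsup_{m\to\infty}\|\sigma[H_mK]\|_2^2\le2\kappa f(E). \tag{15}
$$

The polynomial $g_m=\sigma[K]$ satisfies $|g_m|\le2$ and $2\operatorname{Re}g_m\ge\beta\,F_m*1_E$ on $\mathbb T$. A subsequence converges locally uniformly in the disc to an analytic function $g$. Taking Poisson integrals and passing to the limit proves the first assertion.

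For $m\ge j$, the coefficient of $z^j$ in $\sigma[H_mK]$ is

$$
\frac1{m+1}\sum_{i=0}^jh_{j-i}\sum_{s=0}^{m-j}K_{s+i,s}.
$$

The coefficient of $z^j$ in $hg_m$ is the same expression with $s$ running up to $m-i$. For fixed $j$, the two differ by $O(1/m)$. So along the subsequence $\sigma[H_mK]$ converges to $hg$ coefficientwise. Fatou's lemma and (15) give the second assertion. ∎

### C.5 From the two tests to the $A_2$ condition

Fix an arc $I$, an integer $p\ge1$ and a set $E\subset I$ with $|E|=4^{-p}|I|$. Take $g$ from Lemma 7. By (10) and (11), every arc $\omega$ satisfies

$$
f(\omega)\left(\frac{|E\cap\omega|}{|\omega|}\right)^2\le C\kappa\log(2\kappa)\,|\omega|\,|(hg)(z_\omega)|^2. \tag{16}
$$

**Summing over scales.** For $1\le j\le p$, let $\mathcal S_j$ be the family of maximal dyadic subarcs $\omega$ of $I$ with $|E\cap\omega|\ge4^{-j}|\omega|$. Let $\Omega_j$ be their union, and put $\Omega_0=\emptyset$. These sets increase with $j$, and $\Omega_p=I$.

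Each $\omega\in\mathcal S_j$ has $|E\cap\omega|\le2\cdot4^{-j}|\omega|$. For $j<p$ this follows from maximality, and for $j=p$ from the size of $E$. Since $\Omega_j$ contains $E$ up to a null set,

$$
|\Omega_j|\ge4^{j-1}|E|=4^{-(p-j+1)}|I|. \tag{17}
$$

Also $|\Omega_{j-1}\cap\omega|\le4^{j-1}|E\cap\omega|\le|\omega|/2$ for $\omega\in\mathcal S_j$. So the sets $\omega\setminus\Omega_{j-1}$, over all $j$ and $\omega\in\mathcal S_j$, are disjoint, and each has measure at least $|\omega|/2$.

The nontangential maximal theorem [10, Ch. II] states that for $G\in H^2$, the function

$$
G^{\max}(z)=\sup\{|G(w)|:\ |z-w|\le(1+\pi)(1-|w|),\ |w|<1\}
$$

satisfies $\|G^{\max}\|_2\le C\|G\|_{H^2}$. By (10), $|G(z_\omega)|\le G^{\max}$ on $\omega$. With $G=hg$, we obtain

$$
\sum_{j=1}^p\sum_{\omega\in\mathcal S_j}|\omega|\,|(hg)(z_\omega)|^2\le C\|hg\|_{H^2}^2\le C\kappa f(E).
$$

Summing (16) now gives

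$$
\sum_{j=1}^p16^{-j}f(\Omega_j)\le Mf(E),\qquad M=C\kappa^2\log(2\kappa). \tag{18}
$$

**Self-improvement.** The last step is a discrete form of the self-improvement argument for Hardy-type weight conditions [1]. For $l\ge0$ define

$$
\psi_l=\inf\{f(E'):E'\subset I,\ |E'|=4^{-l}|I|\},\qquad \alpha_l=16^l\psi_l .
$$

In particular $\alpha_0=f(I)>0$. By (17), $f(\Omega_j)\ge\psi_{p-j+1}$. Insert this in (18) and take the infimum over $E$ to get $\sum_{l=1}^p\alpha_l\le16M\alpha_p$. The term $j=p$ of (18) alone gives $\alpha_0\le M\alpha_p$. With $M'=17M$, we have shown

$$
\sum_{l=0}^p\alpha_l\le M'\alpha_p\qquad\text{for all }p\ge1 .
$$

The partial sums therefore grow by a factor of at least $1+1/M'$ at each step. Consequently

$$
\alpha_p\ge\frac{f(I)}{M'}\left(1+\frac1{M'}\right)^{p-1},
\qquad
\sum_{p\ge1}\frac1{\alpha_p}\le\frac{M'(M'+1)}{f(I)} .
$$

Let $f^\uparrow$ be the increasing rearrangement of $f|_I$ on $(0,|I|)$. Then $\psi_p=\int_0^{4^{-p}|I|}f^\uparrow$, so $f^\uparrow\ge4^p\psi_p/|I|$ on the interval $(4^{-p}|I|,\,4^{1-p}|I|)$. Summing over these intervals,

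$$
\int_I\frac1f\le3|I|^2\sum_{p\ge1}\frac1{\alpha_p}\le\frac{3M'(M'+1)\,|I|^2}{f(I)} .
$$

The arc $I$ was arbitrary, so $[f]_{A_2}\le C\kappa^4\log^2(2\kappa)$. By (1), $\rho(f)<1$, and by Lemma 6, $h$ is outer. This proves necessity and the second bound in (4), and completes the proof of Theorem 1. ∎
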